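\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\QM}{\operatorname{QM}}
\newcommand{\sq}[1]{[#1]^2}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\tg}{\widetilde g}

\title{A Short Proof of the Sharp Margin Bound for Putinar
Certificates via Polynomial Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Gan proved that, in a fixed Archimedean quadratic module, every
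normalized polynomial of bounded degree with positivity margin $\delta$ has
a Putinar certificate of degree $O(\delta^{-1/2}\log^2(2/\delta))$, and that
a module in three variables attains this order. We give a short proof of
both statements, with the same uniformity and the same example. The upper
bound uses the qualitative Positivstellensatz with the coefficients of the
objective as variables, the even and odd parts of a dyadic product, and one
identity for Chebyshev polynomials. It needs no effective
Positivstellensatz, no analytic certificates and no truncation. The lower
bound follows by extrapolating a certificate to a complex polydisc and
examining a single Taylor coefficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Certificate degree and the positivity margin}
By Putinar's theorem~\cite{Putinar}, an Archimedean quadratic module
contains every polynomial that is strictly positive on its feasible set.
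The degree of the certificate may tend to infinity as the minimum of the
polynomial tends to zero. Zhao and Gan~\cite{ZG} determined the worst
possible growth. This paper gives a simpler proof of their theorem.

Write $\Sigma$ for the cone of sums of squares (SOS) in
$\R[x]=\R[x_1,\ldots,x_n]$, and consider
\begin{equation}\label{eq:module}
 \M=\Sigma+\sum_{i=1}^m g_i\Sigma+(h_1,\ldots,h_\ell),\qquad
 K=\{x:g_i(x)\ge0,\ h_j(x)=0\text{ for all }i,j\}\ne\varnothing.
\end{equation}
When $\ell=0$ we also write $\M=\QM(g_1,\ldots,g_m)$. Let $\M_d$ consist of
the sums $\sigma_0+\sum_ig_i\sigma_i+\sum_jh_j\lambda_j$, with
$\sigma_i\in\Sigma$ and $\lambda_j\in\R[x]$, in which every term has degree
at most $d$. Put $d_\M(f)=\inf\{d:f\in\M_d\}$. The Archimedean hypothesis
is that
\begin{equation}\label{eq:ball}
 r^2-x_1^2-\cdots-x_n^2\in\M_{d_0}\qquad\text{for some }r>0,\ d_0\ge2.
\end{equation}

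\begin{theorem}[Zhao and Gan {\cite[Theorem~1.1]{ZG}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Assume \eqref{eq:module} and \eqref{eq:ball}, let
$D\ge1$, and let $Q=[-4r,4r]^n$. There is a constant $C_{\M,D}$ such that
every $f\in\R[x]$ with $\deg f\le D$, $\max_Q|f|\le1$ and $f\ge\delta>0$ on
$K$ satisfies
\[
 d_\M(f)\le C_{\M,D}\,\delta^{-1/2}\log^2(2/\delta).
\]
\item[\textup{(ii)}] Let $K_*$ be the feasible set of
\[
 \M_*=\QM\bigl(3-u^2-x^2-y^2,\ -ux,\ -uy,\ \tfrac12u(xy+u^4)\bigr),
\]
and put $f_\varepsilon=(u+\varepsilon)/(4\sqrt3+\varepsilon)$ and
$\delta_\varepsilon=\varepsilon/(4\sqrt3+\varepsilon)$ for $\varepsilon>0$.
Then $|f_\varepsilon|$ has maximum $1$ on $[-4\sqrt3,4\sqrt3]^3$,
$\min_{K_*}f_\varepsilon=\delta_\varepsilon$, and
\[
 d_{\M_*}(f_\varepsilon)
 =\Theta\bigl(\delta_\varepsilon^{-1/2}\log^2(1/\delta_\varepsilon)\bigr)
 \qquad(\varepsilon\downarrow0).
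\]
\end{enumerate}
\end{theorem}

\subsection{Uniformity and prerequisites}
The constant in (i) depends on the generators, on \eqref{eq:ball} and on
$D$, but not on $f$. We prove the theorem in this uniform form, with
equality constraints allowed. The proof relies on the textbook facts stated
in Section~\ref{sec:prelim}. It uses no lemma of~\cite{ZG}, no earlier
multivariate degree bound, and not even Putinar's theorem.

\subsection{Generator products and the auxiliary multiplier}
For a polynomial $a>0$ on $K$, the Krivine--Stengle Positivstellensatz gives
an identity $ap=1+q$, where $p$ and $q$ are SOS combinations of products of
generators. To reach a Putinar certificate one must remove the products and
the multiplier $p$. Zhao and Gan do this in a Banach algebra of power
series. They bound the norm of every squared factor along the way, and
finally truncate the series and absorb the error. We do both steps with
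polynomials. Nothing has to be truncated, so the squared factors need no
estimates. Apart from degrees, the only quantity to control is the size of
the polynomial $p$ itself.

\subsection{Outline of the proof and its simplifications}
Sections~\ref{sec:stengle}--\ref{sec:upper} prove (i), and
Sections~\ref{sec:coefficient}--\ref{sec:lower} prove (ii).
Table~\ref{tab:map} sets each step beside the argument it replaces.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{2.4cm}
 >{\raggedright\arraybackslash}p{6.8cm}
 >{\raggedright\arraybackslash}p{4.8cm}}
\hline
Step & In \cite{ZG} & Here\\ \hline
Stengle identity (Section~\ref{sec:stengle})
 & Effective Positivstellensatz~\cite{LPR}; local perturbation;
   semialgebraicity and growth of an optimal size function
 & Qualitative Positivstellensatz with parameters\\
Products (Section~\ref{sec:products})
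 & Rational majorant of $|t|$; four further rational functions; two
   absorption arguments; Fej\'er--Riesz factors with norm bounds
 & One univariate inequality and one expansion of a product\\
Multiplier (Section~\ref{sec:upper})
 & Analytic square roots; size estimates; conversion of analytic
   certificates into polynomial ones
 & The polynomial identity \eqref{eq:elimination}\\
Obstruction (Section~\ref{sec:coefficient})
 & A linear functional; four Gram matrices; truncation errors in Wiener
   norms
 & One Taylor coefficient\\
Extrapolation (Section~\ref{sec:lower})
 & Markov, Chebyshev and iterated Markov inequalities; a case split on the
   degree
 & Bernstein's estimate on a disc\\ \hline
\end{tabular}
\caption{The five steps of the proof.}\label{tab:map}
\end{table}

\paragraph{Relation to earlier proofs.}
The theorem, the example and the order of the five steps are due to Zhao and
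Gan. The contribution here is the way each step is carried out. The same
order of growth, with a constant that may depend on the objective, was
announced by Taveira Blomenhofer et al.~\cite[Theorems~2.2 and~2.4]{TB}.
Their October 2026 announcement refers to Lean certificates and contains no
written proofs; we have not compared our argument with that code.
Section~\ref{sec:related} gives the sources of the individual ideas.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its
coefficients. This norm is submultiplicative. Given polynomials
$G_1,\ldots,G_s$ and $I\subseteq\{1,\ldots,s\}$, write
$G_I=\prod_{i\in I}G_i$, with $G_\varnothing=1$. The \emph{preordering}
generated by the $G_i$ is the set of sums $\sum_I\sigma_IG_I$ with all
$\sigma_I$ SOS. In Sections~\ref{sec:stengle}--\ref{sec:upper}, all
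constants, including those in $O(\cdot)$, depend only on \eqref{eq:module},
\eqref{eq:ball} and $D$.

\paragraph{Classical facts.}
We use the following three results.
\begin{enumerate}
\item[(F1)] \emph{Tarski--Seidenberg and the finiteness theorem}
\cite[Proposition~2.2.4, Theorem~2.7.2]{BCR}. A subset of $\R^N$ defined by
a first-order formula in polynomial inequalities is semialgebraic. If it is
also closed, it is a finite union of sets $\{q_1\ge0,\ldots,q_s\ge0\}$ with
$q_j$ polynomials.
\item[(F2)] \emph{The Krivine--Stengle Positivstellensatz}
\cite{Krivine,Stengle74}, \cite[Section~4.4]{BCR}. If a polynomial $F$
vanishes on $\{G_1\ge0,\ldots,G_s\ge0\}$, then $-F^\nu$ lies in the
preordering generated by the $G_i$ for some even $\nu\ge2$.
\item[(F3)] \emph{Univariate positivity} \cite[Section~1.21]{Szego}. A
polynomial in $\R[t]$ that is nonnegative on $\R$ is SOS. One of degree $2s$
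that is nonnegative on $[0,1]$ equals $\sigma+t(1-t)\tau$ for some SOS
$\sigma,\tau$ of degree at most $2s$ (Markov--Luk\'acs).
\end{enumerate}

\paragraph{Chebyshev polynomials.}
The Chebyshev polynomials $T_N$ and $U_{N-1}$ are given by
$T_N(\zeta)\pm U_{N-1}(\zeta)\sqrt{\zeta^2-1}=(\zeta\pm\sqrt{\zeta^2-1})^N$.
Multiplying and adding these two formulas gives
\begin{equation}\label{eq:chebyshev}
 T_N^2+(1-\zeta^2)U_{N-1}^2=1,\qquad
 |T_N(\zeta)|\ge\tfrac12\bigl(|\zeta|+\sqrt{\zeta^2-1}\bigr)^N
 \quad(\zeta\in\R,\ |\zeta|\ge1).
\end{equation}

\paragraph{Normalization.}
Rescale $x$ so that $r=1$. Append $1$ and all $\pm h_j$ to the list of the
$g_i$, keeping the ideal in \eqref{eq:module}, and multiply each $g_i$ by a
small positive constant. The last two operations change neither $K$ nor any
cone $\M_d$. In the proof of (i) we may thus assume
\[
 r=1,\qquad m\ge1,\qquad K=\{g_1\ge0,\ldots,g_m\ge0\},\qquad \|g_i\|_1\le1.
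\]

\paragraph{Certified inequalities.}
We say that $p\preceq q$ \emph{in degree $d$} if $q-p\in\M_d$. Since $\M_d$
is a convex cone, such inequalities can be added and chained without raising
the degree. They can be multiplied by any $\sigma\in\Sigma$ at the cost of
$\deg\sigma$ in the degree.

\begin{lemma}[Certified norm bound]\label{lem:norm}
If $\deg p\le s$, then $-\|p\|_1\preceq p\preceq\|p\|_1$ in degree $2s+d_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, $x_i^2\preceq1$ in degree $d_0$, so $(x_iw)^2\preceq w^2$
in degree $2\deg w+d_0$ for every monomial $w$. By induction, a monomial $w$
of degree at most $s$ satisfies $w^2\preceq1$, and hence
$\pm2w\preceq1+w^2\preceq2$, in degree $2s+d_0$. Now sum over the monomials
of $p$.
\end{proof}

\section{Stengle certificates with parameters}\label{sec:stengle}

Call a pair $(f,\delta)$ \emph{admissible} if $\deg f\le D$,
$\max_Q|f|\le1$ and $f\ge\delta\ge0$ on $K$. Since
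$\varnothing\ne K\subseteq Q$, this forces $\delta\le1$. To such a pair we
attach the polynomials
\begin{equation}\label{eq:za}
 z=1+\tfrac\delta2-f,\qquad a=1-z^2.
\end{equation}
The form of $a$ is chosen to match the first identity in
\eqref{eq:chebyshev}.

\paragraph{Proof strategy.}
We treat $\delta$ and the coefficients of $f$ as variables. Allowing
$\delta=0$ makes their range compact, and finitely many fixed identities
then cover all objectives and all margins.

\begin{lemma}[Bounded Stengle identities]\label{lem:stengle}
There is a constant $\nu\ge2$ such that every admissible pair satisfies an
identity
\begin{equation}\label{eq:stengle}
 \sum_{I\subseteq\{1,\ldots,m\}}(a\sigma_I-\tau_I)\,g_I=\delta^\nu,
\end{equation}
where $\sigma_I,\tau_I\in\Sigma$ have degree $O(1)$ and
$\|\sigma_I\|_1,\|\tau_I\|_1=O(1)$.
\end{lemma}

\begin{proof}
Identify $(f,\delta)$ with the vector $c$ formed by $\delta$ and the
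coefficients of $f$. The admissible vectors form a compact set defined by a
first-order formula. By (F1), this set is a finite union of sets
$Z=\{q_1\ge0,\ldots,q_s\ge0\}$, each of which is compact.

Fix one such $Z$, and regard $a$ and $\delta$ as polynomials in $(c,x)$. For
$c\in Z$ and $x\in K$ we have $\delta\le f(x)\le1$, hence
$0\le z\le1-\delta/2$. If moreover $a\le0$, then $\delta=0$. Thus $\delta$
vanishes wherever all the $q_j$, all the $g_i$ and $-a$ are nonnegative. By
(F2), an identity \eqref{eq:stengle} holds in $\R[c,x]$, with $\nu$ even and
with $\sigma_I,\tau_I$ in the preordering of $\R[c,x]$ generated by the
$q_j$.

Substitute a point $c\in Z$. Since $q_j(c)\ge0$, the polynomials
$\sigma_I,\tau_I$ become SOS in $x$. Their degrees are bounded, and their
coefficients are polynomials in $c$, hence bounded on $Z$. Finally,
multiplication by even powers of $\delta$ makes $\nu$ the same for the
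finitely many sets $Z$.
\end{proof}

\section{A polynomial multiplier for generator products}\label{sec:products}

The products $g_I$ in \eqref{eq:stengle} need not belong to $\M$. We show
that they do after a small shift of the generators and multiplication by a
common SOS.

\paragraph{Proof strategy.}
We multiply each shifted generator by an SOS so that it becomes a difference
$A_i-E_i$ of two SOS with $E_i\preceq2^{-m}A_i$. In a product of such
differences, the product of the $A_i$ then outweighs all negative terms.

\begin{lemma}[Common multiplier]\label{lem:products}
Let $k\ge1$ be an integer, $\rho=2^{-k}$ and $\tg_i=g_i+\rho$. There is
$H\in1+\Sigma$ with $\deg H=O(k)$ and $\|H\|_1\le2^{O(k^2)}$ such that
$H\tg_I\succeq0$ in degree $O(k)$ for every $I\subseteq\{1,\ldots,m\}$.
\end{lemma}

\begin{proof}
Define $\Phi$, $E$ and even polynomials $A,B$ by
\[
 \Phi(t)=\prod_{j=0}^k(1+2^jt)^{2m}=A(t)+tB(t),\qquad
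 E(t)=\Phi(-t)=A(t)-tB(t).
\]
Both $A$ and $B$ have nonnegative coefficients, and $B(0)=\Phi'(0)\ge1$.
Hence $A$ and $B-1$ are SOS. The polynomial $E$ is a square.

\emph{One generator.}
Let $\rho\le t\le1+\rho$. Then $|1-2^jt|\le1+2^jt$ for all $j$. Some
$j\in\{0,\ldots,k\}$ has $1\le2^jt\le2$, and for this $j$ we have
$|1-2^jt|\le\frac13(1+2^jt)$. Since $\Phi=2A-E\le2A$, it follows that
\[
 E(t)\le9^{-m}\Phi(t)\le2^{-m}A(t).
\]
So $(2^{-m}A-E)(t+\rho)$, which has degree $2m(k+1)$, is nonnegative on
$[0,1]$. Apply (F3) and substitute $t=g_i$. Lemma~\ref{lem:norm} gives
$g_i\preceq1$, so
\[
 g_i(1-g_i)=(1-g_i)^2g_i+g_i^2(1-g_i)\succeq0\quad\text{in degree }O(1).
\]
Writing $A_i=A(\tg_i)$, $B_i=B(\tg_i)$ and $E_i=E(\tg_i)$, we obtain
\begin{equation}\label{eq:EA}
 \tg_iB_i=A_i-E_i,\qquad E_i\preceq2^{-m}A_i\quad\text{in degree }O(k).
\end{equation}

\emph{Products.}
All $A_i$ and $E_i$ are SOS, so in a product of them we may apply
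\eqref{eq:EA} to one factor at a time. This gives
$E_JA_{I\setminus J}\preceq2^{-m}A_I$ for $\varnothing\ne J\subseteq I$.
Therefore, in degree $O(k)$,
\[
 \tg_IB_I=\sum_{J\subseteq I}(-1)^{|J|}E_JA_{I\setminus J}
 \succeq A_I-\sum_{J\subseteq I,\ |J|\text{ odd}}2^{-m}A_I\succeq0.
\]
Put $H=B_1\cdots B_m\in1+\Sigma$. Multiplying by the $B_i$ with $i\notin I$
gives $H\tg_I\succeq0$ in degree $O(k)$. Clearly $\deg H=O(k)$, and
$\|\tg_i\|_1\le2$ gives $\|H\|_1\le B(2)^m\le\Phi(2)^m=2^{O(k^2)}$.
\end{proof}

\section{From the Stengle identity to the degree bound}\label{sec:upper}

\subsection{An identity that removes the multiplier}

The next lemma turns a certified inequality $ap\succeq\eta$ into a
certificate for $f$. Its cost is only logarithmic in $1/\eta$.

\begin{lemma}[Multiplier removal]\label{lem:elimination}
Let $\deg f\le D$ and $\delta,\eta\in(0,1]$, and define $z,a$ by
\eqref{eq:za}. Suppose that $p\in\R[x]$ satisfies $0\preceq p\preceq1$ and
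$ap\succeq\eta$ in degree $s$. Then
\[
 d_\M(f)\le s+(2N+4)D,\qquad
 N=\bigl\lceil\delta^{-1/2}\log_2(2/\eta)\bigr\rceil.
\]
\end{lemma}

\begin{proof}
We claim that $1-\zeta^2+\delta+\eta T_{N+1}(\zeta)^2\ge0$ for all real
$\zeta$. This is clear if $\zeta^2\le1+\delta$. Otherwise
\eqref{eq:chebyshev} and $1+\sqrt\delta\ge2^{\sqrt\delta}$ give
\[
 |T_{N+1}(\zeta)|\ge\tfrac12|\zeta|(1+\sqrt\delta)^N\ge|\zeta|/\eta,
\]
so $\eta T_{N+1}(\zeta)^2\ge\zeta^2$. This proves the claim.

Put $T=T_{N+1}(z)$ and $U=U_N(z)$. By the claim and (F3),
$a+\delta+\eta T^2\in\Sigma$. Moreover,
\begin{equation}\label{eq:elimination}
 a+\delta=(ap-\eta)\,T^2+(1-p)\,(a+\delta+\eta T^2)
          +p\,(\delta+\eta T^2+a^2U^2),
\end{equation}
because the coefficient of $p$ on the right is $a(T^2+aU^2-1)$, which
vanishes by \eqref{eq:chebyshev}. Each of the three terms is an element of
$\M_s$ times an SOS of degree at most $(2N+4)D$. The lemma follows, since
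$2f=(a+\delta)+(1-z)^2$.
\end{proof}

\subsection{Assembling the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Take the identity \eqref{eq:stengle} for $(f,\delta)$. For an integer
$k\ge1$, let $\rho$, $\tg_i$ and $H$ be as in Lemma~\ref{lem:products}, and
put
\[
 S=\sum_I(a\sigma_I-\tau_I)\,\tg_I,\qquad p=\sum_I\sigma_IH\tg_I.
\]
We have $\|a\|_1=O(1)$ and $\|\tg_I-g_I\|_1\le2^m\rho$. Hence
$\|S-\delta^\nu\|_1\le C\rho$ for a constant $C$, and $\deg S=O(1)$. Choose
the least $k\ge1$ with $(C+1)\rho\le\delta^\nu$. Then $k=O(\log(2/\delta))$,
and Lemma~\ref{lem:norm} gives $S\succeq\rho$ in degree $O(1)$.

By Lemmas~\ref{lem:norm} and~\ref{lem:products}, in degree $O(k)$,
\[
 0\preceq p\preceq\|p\|_1,\qquad
 ap=HS+\sum_I\tau_IH\tg_I\succeq\rho H\succeq\rho.
\]
Apply Lemma~\ref{lem:elimination} to $p/(1+\|p\|_1)$ with
$\eta=\rho/(1+\|p\|_1)$. Since $\|p\|_1\le2^{O(k^2)}$, we have
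$\log(2/\eta)=O(k^2)$, and so
\[
 d_\M(f)=O\bigl(k+\delta^{-1/2}k^2\bigr)
        =O\bigl(\delta^{-1/2}\log^2(2/\delta)\bigr).\qedhere
\]
\end{proof}

\begin{remark}[Preorderings]
If every $g_I$ belongs to $\M$, then $\tg_I\succeq0$ in degree $O(1)$ and we
may take $H=1$. Then $\log(2/\eta)=O(k)$, and the same proof gives the bound
$O(\delta^{-1/2}\log(2/\delta))$ of \cite[Corollary~6.1]{ZG}.
\end{remark}

\section{A lower bound from one Taylor coefficient}\label{sec:coefficient}

We turn to sharpness. In Section~\ref{sec:lower}, a certificate over $\M_*$
will yield a holomorphic solution of the identity \eqref{eq:corner} below.
Here we show that every such solution is large.

For a finite vector $\bF=(F_j)$ of functions, put $\sq{\bF}=\sum_jF_j^2$ and
$\|\bF\|^2=\sum_j|F_j|^2$. For $\alpha\in\N_0^2$, put
$|\alpha|=\alpha_1+\alpha_2$.

\paragraph{Proof strategy.}
The exponents of $1,x,y,xy$ represent the four classes modulo $2$. As a
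result, each Taylor coefficient of the left side of \eqref{eq:corner}
contains exactly one diagonal term. We pick the diagonal term that is largest
for a Gaussian weight. If it has low order, nothing can cancel it. If it has
high order, Cauchy's estimate makes the solution large.

\begin{lemma}[Growth of holomorphic solutions]\label{lem:growth}
There are absolute constants $c>0$ and $t_0\in(0,1)$ with the following
property. Let $0<t\le t_0$. For $\kappa\in\{0,1\}^2$, let $\bF_\kappa$ be a
finite vector of functions that are holomorphic near the bidisc
$|x|,|y|\le t$ and have real Taylor coefficients at the origin. Suppose that
$\|\bF_\kappa\|^2\le W$ on the bidisc, that $\|\bF_{00}(0,0)\|\ge1$, and that
\begin{equation}\label{eq:corner}
 \sq{\bF_{00}}+x\sq{\bF_{10}}+y\sq{\bF_{01}}-xy\sq{\bF_{11}}
 =t^4\sq{\bF_{11}}.
\end{equation}
Then $\log W\ge c\log^2(1/t)$.
\end{lemma}

\begin{proof}
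\emph{Comparing coefficients.}
Write $\alpha\in\N_0^2$ uniquely as $2\beta+\kappa$ with $\beta\in\N_0^2$ and
$\kappa\in\{0,1\}^2$, and let the real vector $\bv_\alpha$ be the coefficient
of $x^{\beta_1}y^{\beta_2}$ in $\bF_\kappa$. By hypothesis and Cauchy's
estimate,
\begin{equation}\label{eq:cauchy}
 \|\bv_0\|\ge1,\qquad \|\bv_\alpha\|^2\le Wt^{-2|\beta|}\le Wt^{-|\alpha|}.
\end{equation}
Below, $\gamma$ runs over $\Z^2$, and terms involving a vector $\bv_\xi$ with
$\xi\notin\N_0^2$ are omitted. For any $\alpha$ and $\kappa$, the coefficient
of $x^{\alpha_1}y^{\alpha_2}$ in $x^{\kappa_1}y^{\kappa_2}\sq{\bF_\kappa}$ is
\[
 \sum_{\beta+\beta'+\kappa=\alpha}\bv_{2\beta+\kappa}\cdot\bv_{2\beta'+\kappa}
 =\sum_{\gamma\equiv\alpha+\kappa\ (\mathrm{mod}\ 2)}
   \bv_{\alpha+\gamma}\cdot\bv_{\alpha-\gamma},
\]
as one sees by putting $\gamma=\beta-\beta'$. Thus on the left side of
\eqref{eq:corner} each $\gamma$, including $\gamma=0$, occurs for exactly one
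$\kappa$. On the right side, the coefficient of $\sq{\bF_{11}}$ at $\alpha$
is that of $xy\sq{\bF_{11}}$ at $\alpha'=\alpha+(1,1)$. Hence
\begin{equation}\label{eq:coefficient}
 \|\bv_\alpha\|^2\le
 \sum_{\gamma\ne0}\|\bv_{\alpha+\gamma}\|\,\|\bv_{\alpha-\gamma}\|
 +t^4\sum_\gamma\|\bv_{\alpha'+\gamma}\|\,\|\bv_{\alpha'-\gamma}\|.
\end{equation}

\emph{The largest weighted term.}
Let $N$ be the largest integer with $t\le8^{-32N}$. With $t_0=8^{-32}$ we
have $N\ge1$ and $N\ge\log(1/t)/(64\log8)$. Put
\[
 w(\xi)=t^{2|\xi|}\,8^{\,\xi\cdot\xi},\qquad
 \mu=\max_{|\xi|\le4N}w(\xi)\|\bv_\xi\|^2\ge1,
\]
and let the maximum be attained at $\alpha$. If $|\xi|\le2N$ and
$\xi\pm\gamma\in\N_0^2$, then $|\xi+\gamma|+|\xi-\gamma|=2|\xi|\le4N$ and
$w(\xi+\gamma)w(\xi-\gamma)=w(\xi)^2\,8^{2\gamma\cdot\gamma}$. Therefore
\begin{equation}\label{eq:offdiagonal}
 w(\xi)\,\|\bv_{\xi+\gamma}\|\,\|\bv_{\xi-\gamma}\|
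 \le8^{-\gamma\cdot\gamma}\mu.
\end{equation}

Suppose that $|\alpha|<N$. Then \eqref{eq:offdiagonal} applies to both
$\xi=\alpha$ and $\xi=\alpha'$. Multiply \eqref{eq:coefficient} by
$w(\alpha)$ and use $t^4w(\alpha)\le w(\alpha')/64$. Since
$\sum_{\gamma\in\Z^2}8^{-\gamma\cdot\gamma}\le(1+\frac27)^2<\frac53$, we get
\[
 \mu\le\tfrac23\mu+\tfrac1{64}\cdot\tfrac53\mu<\mu,
\]
a contradiction. So $N\le|\alpha|\le4N$, and \eqref{eq:cauchy} gives
\[
 1\le\mu\le Wt^{|\alpha|}8^{\,\alpha\cdot\alpha}
 \le Wt^N8^{16N^2}\le W\,8^{-16N^2}.
\]
Thus $\log W\ge16N^2\log8\ge\log^2(1/t)/(256\log8)$.
\end{proof}

\section{Sharpness for the fixed module}\label{sec:lower}

We bound a certificate on a box where all generators are strictly positive,
and carry this bound to a complex polydisc around the origin. The tool is
Bernstein's classical estimate, in the following form.

\begin{lemma}[Extrapolation to a disc]\label{lem:bernstein}
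Let $0<t\le1/4$, and let $\bP$ be a finite vector of complex univariate
polynomials of degree at most $s$, with $\|\bP\|\le M$ on $[t,\frac12]$. Then
$\|\bP(v)\|\le Me^{18s\sqrt t}$ for all complex $v$ with $|v|\le t$.
\end{lemma}

\begin{proof}
By pairing with complex unit vectors, we may assume that $\bP$ is scalar.
Write $\bP(v)=p(\zeta)$ with $\zeta=1-2(v-t)/(\frac12-t)$, so that
$|p|\le M$ on $[-1,1]$. The polynomial
$\omega^sp\bigl((\omega+\omega^{-1})/2\bigr)$ is bounded by $M$ on the unit
circle, and hence on the unit disc. Choose the sign in
$\omega=\zeta\pm\sqrt{\zeta^2-1}$ so that $|\omega|\le1$. Then
$|p(\zeta)|\le M|\omega|^{-s}$. If $|v|\le t$, then $|\zeta-1|\le16t$, so
\[
 |\omega|^{-1}\le|\zeta|+|\zeta^2-1|^{1/2}
 \le1+16t+\sqrt{16t(2+16t)}\le1+18\sqrt t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
\emph{The example.}
A point of $K_*$ with $u<0$ would have $x,y\ge0$ and hence $u(xy+u^4)<0$,
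which is impossible. The origin lies in $K_*$, so $\min_{K_*}u=0$. This gives
the stated minimum of $f_\varepsilon$, and the stated maximum is clear.
Part~(i), with $r=\sqrt3$, gives the upper estimate for
$d=d_{\M_*}(f_\varepsilon)=d_{\M_*}(u+\varepsilon)$.

For the lower estimate, put $t=2\varepsilon$ and assume
$t\le\min\{t_0,1/4\}$. With $b=3-u^2-x^2-y^2$, there are real polynomial
vectors $\bP_i$ of degree at most $d/2$ such that
\begin{equation}\label{eq:certificate}
 u+\varepsilon=\sq{\bP_0}+b\sq{\bP_1}-ux\sq{\bP_2}-uy\sq{\bP_3}
 +u(xy+u^4)\sq{\bP_4}.
\end{equation}

\emph{Bounds on a polydisc.}
On the box $u,-x,-y\in[t,\frac12]$, each of the five weights on the right of
\eqref{eq:certificate} is at least $t^3$, and the left side is at most $1$.
So $\|\bP_i\|^2\le t^{-3}$ there. Applying Lemma~\ref{lem:bernstein} in the
variables $u$, $-x$ and $-y$ in turn gives
\begin{equation}\label{eq:polydisc}
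 \|\bP_i(u,x,y)\|^2\le t^{-3}e^{54d\sqrt t}
 \qquad\text{for complex }u,x,y\text{ with }|u|,|x|,|y|\le t.
\end{equation}

\emph{The slice $u=-t$.}
Set $u=-t$ in $b$ and in all $\bP_i$. For $|x|,|y|\le t$ we have
$|b-3|\le3t^2<1$. Hence the principal square root $\sqrt b$ is holomorphic
near this bidisc and has real Taylor coefficients. After division by
$\varepsilon$, the identity \eqref{eq:certificate} becomes \eqref{eq:corner}
with
\[
 \bF_{00}=\bigl(1,\ \varepsilon^{-1/2}\bP_0,\
   \varepsilon^{-1/2}\sqrt b\,\bP_1\bigr),\quad
 \bF_{10}=\sqrt2\,\bP_2,\quad \bF_{01}=\sqrt2\,\bP_3,\quad
 \bF_{11}=\sqrt2\,\bP_4.
\]
By \eqref{eq:polydisc}, Lemma~\ref{lem:growth} applies with
$W=11t^{-4}e^{54d\sqrt t}$. It gives
\[
 54d\sqrt t\ge c\log^2(1/t)-4\log(1/t)-\log11.
\]
So $d=\Omega(t^{-1/2}\log^2(1/t))$ as $t\downarrow0$. Since
$t/\delta_\varepsilon\to8\sqrt3$, this is the required bound.
\end{proof}

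\begin{remark}[A second example]
The module $\QM(1-u^2-x^2-y^2,\,x,\,y,\,u(xy+u^4))$ of
\cite[Example~2.3]{TB} is covered by the same proof. Take
$b=1-u^2-x^2-y^2$, the box $[t,\frac12]^3$,
$\bF_{10}=\varepsilon^{-1/2}\bP_2$ and $\bF_{01}=\varepsilon^{-1/2}\bP_3$.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{General degree bounds.}
Nie and Schweighofer~\cite{NS} bounded the degree of Putinar certificates by
an exponential function of a power of $1/\delta$. Baldi and
Mourrain~\cite{BM} obtained a polynomial bound, and Heijmans-Kuryatnikova,
Vera and Zuluaga~\cite{HKVZ} improved it. In both, the power of $1/\delta$
involves a \L ojasiewicz exponent of the constraints. For one variable,
Henrion and Safey El Din~\cite{HS} proved the order $\delta^{-1/2}$ for each
fixed problem, using Chebyshev polynomials. The sharp general order is due
to~\cite{ZG} and~\cite{TB}.

\paragraph{Certificates with parameters.}
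The idea of treating coefficients as variables, and of combining the
finiteness theorem with the Positivstellensatz, comes from work on continuous
solutions of Hilbert's seventeenth problem; see Delzell~\cite{Delzell}.
Lemma~\ref{lem:stengle} applies it with the margin as one more variable.
Lemma~\ref{lem:norm} is the standard Archimedean estimate; compare
\cite[Chapter~5]{Marshall} and \cite[Lemma~3.1]{ZG}.

\paragraph{Products and multipliers.}
Comparing $\Phi(t)$ with $\Phi(-t)$ for a product with geometrically spaced
roots is Newman's device~\cite{Newman}. Its use for generator products, with
dyadic roots and constant relative accuracy, is from \cite[Section~5]{ZG}.
The identity \eqref{eq:elimination} is modelled on the one in
\cite[Section~6.2]{ZG}, which is also affine in $p$. The univariate
coefficients there are only shown to be nonnegative on $[-1,1]$, and analytic
square roots turn them into sums of squares. Applying the Positivstellensatz
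to $1-z^2$ instead of a shift of $f$ makes our coefficients SOS polynomials.

\paragraph{Lower bounds.}
Extrapolating a certificate beyond the feasible set goes back to
Stengle~\cite{Stengle96}; see also Baldi and Slot~\cite{BS}. Leading-term
arguments based on exponents modulo $2$ are a classical way to show that a
quadratic module is not Archimedean or does not contain
$-1$~\cite{JP,Marshall}, and Lemma~\ref{lem:growth} is a quantitative
argument of this kind. The slice $u=-2\varepsilon$, the factor $\sqrt b$ and
the Gaussian weights are from \cite[Sections~7--8]{ZG}. There the weights
define a linear functional, and \eqref{eq:offdiagonal} corresponds to the
diagonal dominance of its Gram matrices.

\section{Discussion}\label{sec:discussion}

Each factor of the sharp order can be located in both halves of the proof.
The factor $\delta^{-1/2}$ reflects the growth of $\zeta+\sqrt{\zeta^2-1}$
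near $\zeta=1$, which is bounded from below in Lemma~\ref{lem:elimination}
and from above in Lemma~\ref{lem:bernstein}. The squared logarithm is the
exponent in $\Phi(2)=2^{O(k^2)}$ for the upper bound, and the exponent in the
weight $8^{\,\xi\cdot\xi}$ for the lower bound.

We do not estimate $C_{\M,D}$. Its only non-explicit ingredient is the finite
list of identities in Lemma~\ref{lem:stengle}. The further results
of~\cite{ZG}, on two generators and on tori, are separate from
Theorem~\ref{thm:main} and are not treated here.

\end{document}
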